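# Welfare Growth in Data Trading under Capped Profit Reallocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Profit reallocation passes part of each data resale payment to upstream sellers. For positive, homogeneous valuations it is known to expand trade weakly, but the size of the benefit has only been measured numerically. We ask how much welfare is attainable when at most a fraction $\tau$ of each payment may be taken from its seller.

We answer this question for the simplified posted-price equilibrium of Ma et al., on chains of length $n$ where each valuation is the previous one times an i.i.d. positive factor of finite mean $\mu>1$. There is a critical cap $\tau_c<1$. Below it, optimal welfare is bounded. Above it, optimal welfare is $\gamma(\tau)^{n+o(n)}$, where $\gamma$ is given by a concave envelope of a one-shot pricing problem. The critical cap is zero exactly when welfare is already unbounded without reallocation. In that case, if monopoly pricing is inefficient and leaves buyers some surplus, the optimal growth rate jumps at $\tau=0$, so an arbitrarily small royalty yields an exponential gain. When baseline welfare grows exponentially and the factor meets a shape condition (for example, it is uniform on $(0,b)$ or exponential), a prior-free mechanism with U-shaped stakes is optimal up to a factor independent of $n$. Geometric sharing loses an exponential factor. The prior-free guarantee extends to complete $d$-ary trees.

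## 1 Introduction

A dataset can be bought, refined and sold again many times. Each seller prices as a monopolist, and each rejected offer destroys all the value that later buyers would have created. To reduce this loss, a platform can share every payment among the earlier owners.

Xin et al. [3] proposed a geometric sharing rule, TBDS. Ma et al. [1] introduced general profit reallocation mechanisms and gave algorithms for their equilibria. They proved that, for positive and homogeneous valuations, every such mechanism weakly expands trade. A follow-up paper extends this to trees [2]. These guarantees are qualitative. They do not say how large the gain can be or which mechanism attains it, and the best mechanism in [1] is found by numerical search on short chains. That search may also leave a seller almost none of her own sale price, which a real platform could hardly impose.

We therefore ask: **what can profit reallocation achieve if every seller keeps at least a $1-\tau$ share of her own sale?** One would expect a small cap to allow only a small improvement. For TBDS this is true of the growth rate of welfare, but for general mechanisms it is false.

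The reason is that a seller's price depends on the *ratio* of her future royalties to her immediate revenue. In a growing market, a small levy on late trades is large compared with early prices, so funds are not scarce. The real constraint is that royalties are capitalized. A royalty that softens one seller raises her willingness to pay, which makes her own supplier more eager to charge a high price. This effect compounds along the chain and determines the optimal growth rate.

For valuations with i.i.d. positive multiplicative steps, our contributions are:

1. an exact description of the equilibria that capped mechanisms implement (Section 3);
2. the optimal growth rate of welfare for every step distribution of finite mean above one, at every cap other than the critical one (Section 4);
3. a prior-free mechanism that is optimal up to a constant factor on chains and complete trees, under a shape condition and exponential baseline growth (Section 5);
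4. closed-form comparisons with TBDS (Section 6).

Further related work is in Appendix A, and all proofs are in Appendix B.

## 2 Model

### 2.1 Sequential Data Trading Game

We use the game of [1]. There are players $0,\dots,n$, and player $0$ owns the data. In trade $i\in[n]$, player $i-1$ posts a price $p_{i-1}\ge0$ and player $i$ accepts or rejects. Let $y_i$ indicate that trades $1,\dots,i$ are all accepted, with $y_0=1$. Player $i$ privately knows her valuation $v_i$ and realizes it if $y_i=1$.

**Assumption 2.1 (Multiplicative valuations).** We have $v_0=1$ and $v_i=v_{i-1}Z_i$, where the $Z_i$ are i.i.d. copies of a random variable $Z>0$ with mean $\mu<\infty$.

This is the Markovian, positive and homogeneous setting of [1], with the same transition law at every step. It is in force throughout. First-best welfare is $\sum_{i=0}^n\mu^i$.

### 2.2 Capped Profit Reallocation Mechanism

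A mechanism gives player $i<j$ a share $t_{ji}\ge0$ of the payment in trade $j$, where $\sum_{i<j}t_{ji}\le1$. It is *budget balanced* if these sums all equal one. The *baseline* has $t_{j,j-1}=1$.

**Definition 2.2 (Cap).** Fix $\tau\in(0,1)$ and write $\beta=1-\tau$. A mechanism is *$\tau$-capped* if $t_{j,j-1}\ge\beta$ for every $j$.

**Comparison to TBDS.** TBDS with parameter $\alpha$ sets $t_{ji}=(1-\alpha)\alpha^{j-i-1}$ for $0<i<j$ and gives the rest to player $0$. It is $\tau$-capped when $\alpha\le\tau$.

### 2.3 Utility and Solution Concept

Player $i$ has expected utility
$$U_i=\mathbb E\Big[y_i(v_i-p_{i-1})+\sum_{j>i}t_{ji}\,p_{j-1}y_j\Big],\qquad p_{-1}=0 .$$
As in [1], we study the simplified sequential equilibrium obtained by backward induction. A seller's price depends only on her valuation. A buyer accepts when the price is at most her *threshold*, which is her valuation plus her expected receipts. As in [2], a seller who is indifferent chooses the lowest optimal price.

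Social welfare is $\mathrm{SW}=\sum_iU_i$. Let $\mathrm{OPT}_n(\tau)$ be its supremum over all $\tau$-capped mechanisms, which may depend on the law of $Z$. Asymptotic notation refers to $n\to\infty$, with $\tau$ and the law of $Z$ fixed.

## 3 Equilibrium Characterization

### 3.1 Equilibrium Simplification

Let $G(\theta)=\Pr[Z\ge\theta]$ and $M(\theta)=\mathbb E[Z\mathbf 1\{Z\ge\theta\}]$. For a *weight* $\lambda\ge0$, consider the one-shot problem
$$\phi(\lambda)=\max_{\theta\ge0}\ \{\theta G(\theta)+\lambda M(\theta)\}.$$
The seller here values revenue, and also puts weight $\lambda$ on the value that survives the sale. Let $\theta(\lambda)$ be the smallest maximizer, and define
$$m(\lambda)=M(\theta(\lambda)),\qquad r(\lambda)=\frac{\theta(\lambda)G(\theta(\lambda))}{m(\lambda)},\qquad u(\lambda)=\lambda+r(\lambda)=\frac{\phi(\lambda)}{m(\lambda)} .$$
Thus $m$ is the factor by which realized value grows, and $r$ is the fraction of the buyer's gain that she pays. Write $m_0=m(0)$ and $r_0=r(0)$ for their values under monopoly pricing.

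**Fact 3.1.** These quantities are well defined. The function $m$ is positive, nondecreasing, right-continuous at $0$, and tends to $\mu$. The functions $rm$ and $r$ are nonincreasing, and $0<r\le r_0\le1$. Finally, $u\ge\underline u:=\phi(0)/\mu>0$.

Ma et al. show that equilibrium strategies are linear in this setting. The next lemma makes the coefficients explicit. Given weights $\lambda_i$, we abbreviate $m_i=m(\lambda_i)$, and likewise $r_i$ and $u_i$.

**Lemma 3.2.** Under a capped mechanism, player $i$ has threshold $\sigma_iv_i$ for a constant $\sigma_i\ge 1$, and accepts exactly when $Z_i\ge\theta(\lambda_i)$. Put
$$A_i=\mathbb E[v_iy_i]=m_1\cdots m_i,\qquad S_i=\sigma_iA_i .$$
The expected payment in trade $i$ is $P_i=r_iS_i$. With $R_{i-1}=\sum_{j>i}t_{j,i-1}P_j$, the weights are the unique solution of
$$\lambda_i=\frac{R_{i-1}}{t_{i,i-1}S_i},\qquad S_{i-1}=A_{i-1}+t_{i,i-1}u_iS_i,\qquad S_n=A_n. \tag{1}$$
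Moreover, $U_0=S_0$ and $U_i=(1-r_i)S_i$ for $i\ge1$. We have $\mathrm{SW}\le W:=\sum_{i=0}^nA_i$, with equality under budget balance.

The baseline has all weights zero, so its welfare is $\sum_{i=0}^n m_0^i$.

### 3.2 Implementable Weights

Given any $\boldsymbol\lambda\in\mathbb R_+^n$, define $A_i$ and $W$ as above, and define $S_i$ by the recursion in (1) with every $t_{i,i-1}$ equal to $\beta$. The *reserve* at $i$ is
$$X_i:=\sum_{j>i}(\tau r_j-\beta\lambda_j)S_j=\sum_{j\ge i}A_j-S_i-\sum_{j>i}(1-r_j)S_j. \tag{2}$$
The two expressions agree because they vanish at $i=n$ and have the same increments.

**Definition 3.3.** The sequence $\boldsymbol\lambda$ is *$\tau$-affordable* if $\beta\lambda_iS_i\le X_i$ for all $i\in[n]$. Let $V_n(\tau)$ be the supremum of $W$ over such sequences.

**Lemma 3.4.** A sequence is the equilibrium weight sequence of some $\tau$-capped mechanism if and only if it is $\tau$-affordable. Furthermore,
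$$(m_0/\mu)\,V_n(\tau)\le\mathrm{OPT}_n(\tau)\le V_n(\tau),$$
and the lower bound needs only budget-balanced mechanisms.

## 4 Optimal Welfare under a Cap

### 4.1 Upper Bound for All Mechanisms

By (1), $S_{i-1}\ge\beta u_iS_i$. If $\beta u_i$ exceeded one on geometric average, player $0$ would have to be paid exponentially more than the last player's value. This suggests the definition
$$\Gamma(x)=\sup\big\{\mathbb E\log m(\Lambda):\ \mathbb E\log u(\Lambda)\le x\big\},\qquad \gamma(\tau)=\exp\Gamma\Big(\log\frac1\beta\Big),$$
where $\Lambda\ge0$ ranges over finitely supported random variables.

The function $\Gamma$ is concave and nondecreasing, with supremum $\log\mu$. Its domain contains $[\log r_0,\infty)$, so $\log(1/\beta)$ is an interior point. Let $c\ge0$ be a supergradient there. Since $\log m(\lambda)\le\Gamma(\log u(\lambda))$,
$$m(\lambda)\le\gamma(\tau)\,(\beta u(\lambda))^c\qquad\text{for all }\lambda\ge0. \tag{3}$$

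**Theorem 4.1.** Write $\gamma=\gamma(\tau)$. Every $\tau$-capped mechanism satisfies $U_0\le W$ and
$$W\le\Big(\frac{U_0}{W}\Big)^{c}\Big(\sum_{k=0}^n\gamma^{k/(1+c)}\Big)^{1+c}.$$
In particular, $\mathrm{OPT}_n(\tau)$ is $O(\gamma^n)$ if $\gamma>1$, and $O(1)$ if $\gamma<1$.

### 4.2 Exact Growth Rate

The bound is tight once the last trades of the chain can accumulate a large reserve. Whether they can depends on the cap.

**Theorem 4.2.** Let $\mu>1$. There is $\tau_c\in[0,1)$, depending on the law of $Z$, such that:

1. if $0<\tau<\tau_c$, then $\sup_n\mathrm{OPT}_n(\tau)<\infty$;
2. if $\tau_c<\tau<1$, then $\gamma(\tau)>1$ and $\lim_n\mathrm{OPT}_n(\tau)^{1/n}=\gamma(\tau)$;
3. $\tau_c=0$ if and only if $m_0\ge1$.

No regularity is required, and $Z$ may be discrete. Let $\gamma_0=\exp\Gamma(0)$.

**Corollary 4.3 (Jump at zero).** Suppose $1\le m_0<\mu$ and $r_0<1$. Then baseline welfare has growth rate $m_0$, while for every $\tau\in(0,1)$,
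$$\lim_n\mathrm{OPT}_n(\tau)^{1/n}\ge\gamma_0>m_0 .$$

The condition $m_0<\mu$ says that monopoly pricing excludes some buyers. The condition $r_0<1$ says that it leaves buyers some surplus.

### 4.3 Comparison with Short-Range Mechanisms

Familiar royalty rules do not produce the jump.

**Proposition 4.4.** Consider a $\tau$-capped mechanism of one of two kinds.

- (a) It is TBDS with $\alpha\le\tau$. Put $\bar\lambda=\tau/\beta$.
- (b) It pays only player $0$ and the $K$ most recent sellers. Put $\bar\lambda=\tau K\beta^{-1}(\beta\underline u)^{-K}$.

Then $\mathrm{SW}\le1+\mu\sum_{k<n}m(\bar\lambda)^k$. For fixed $K$, in both cases $m(\bar\lambda)\to m_0$ as $\tau\to0$.

## 5 A Prior-Free Mechanism

### 5.1 Constant-Factor Optimality on Chains

The mechanisms behind Theorem 4.2 are tailored to $Z$. For many standard distributions this is unnecessary.

**Assumption 5.1 (Shape).** $Z$ takes values in $(0,b)$, where $b\le\infty$, and has a positive $C^2$ density $f$ there. The hazard rate $f/G$ is nondecreasing, and $zf'(z)/f(z)$ is nonincreasing.

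This covers the uniform law on $(0,b)$ and the exponential and half-normal laws. It also covers gamma, Weibull and scaled beta laws with shape parameters at least one.

**Lemma 5.2.** Under Assumption 5.1, $r_0<1$. The functions $m$ and $u$ are $C^2$ and strictly increasing, and $0<u'<1$. Moreover, $\log m$ is a concave function of $\log u$ with positive slope. Consequently $c>0$ and
$$\gamma(\tau)=m(\lambda_\tau),\qquad\text{where $\lambda_\tau>0$ is the unique solution of }\ \beta u(\lambda_\tau)=1 .$$
The same formula with $\beta=1$ gives $\gamma_0$.

**Definition 5.3 (U-shaped stakes).** For $n\ge4$ and $1\le i\le n-2$, let
$$w_i=\frac12\Big(\frac1{(i+1)^2}+\frac1{(n-i)^2}\Big).$$
In each trade $j\ge2$, the seller keeps $\beta$, each player $1\le i\le j-2$ receives $\tau w_i$, and player $0$ receives the remainder. Player $0$ keeps all of trade $1$.

Since $\sum_iw_i<\pi^2/6-1<1$, this mechanism is $\tau$-capped and budget balanced. It depends only on $n$ and $\tau$.

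**Theorem 5.4.** Let Assumption 5.1 hold and $m_0>1$. Fix $\tau\in(0,1)$ and write $\gamma=\gamma(\tau)$.

1. U-shaped stakes yield $\mathrm{SW}=\Theta(\gamma^n)$, and $\mathrm{OPT}_n(\tau)=\Theta(\gamma^n)$.
2. Under U-shaped stakes, every player has utility $\Omega(\gamma^n/n^2)$. For large $n$, each player therefore expects more than all players together obtain in the baseline.
3. TBDS with $\alpha\le\tau$ has welfare $O(m(\tau/\beta)^n)$, and $m(\tau/\beta)<\gamma$.
4. Any $\tau$-capped mechanisms with welfare $\Omega(\gamma^n)$ give player $0$ a constant fraction of that welfare.

The two arms of the U have different jobs. Large stakes near the end start the price reductions while valuations are still comparable to royalties. Large stakes near the origin keep the early prices low. Between the two, stakes change so slowly that the weights converge to $\lambda_\tau$ by themselves.

### 5.2 Extension to Trees

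In the tree game of [2], a seller posts a separate price to each child, and payments are shared among the buyer's ancestors. Take the complete $d$-ary tree of depth $n$, with an independent copy of $Z$ on every edge. A mechanism is $\tau$-capped if each seller keeps at least $\beta$ of each of her sales. It need not treat branches symmetrically.

**Theorem 5.5.** Let Assumption 5.1 hold and $dm_0>1$. Optimal $\tau$-capped welfare on the tree is $\Theta((d\gamma(\tau))^n)$. This order is attained by applying U-shaped stakes along every path. Baseline welfare is $\Theta((dm_0)^n)$.

Here the condition $dm_0>1$ can hold even if every refinement lowers the value of the data.

### 5.3 Transaction Volume

On a chain, exponential welfare comes from rare long runs of trades. Under U-shaped stakes the weights $\lambda_2,\dots,\lambda_n$ are bounded (Appendix B.8), so the expected number of trades $\sum_{i\ge1}\mathbb E y_i$ stays bounded. Other mechanisms do much better on this measure, but none makes it linear.

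**Proposition 5.6.** Let Assumption 5.1 hold, with $m_0>1$ and $0<f(0+)<\infty$. On a chain, the supremum of the expected number of trades over $\tau$-capped mechanisms is $\Theta(n/\log n)$.

## 6 Evaluation on Examples

The rates have closed forms in two standard cases.

- **Uniform on $(0,b)$.** With $x=1/(2+\lambda)$, we have $m=\mu(1-x^2)$ and $u=\frac{1-x}{x(1+x)}$. Hence $\gamma_0=(2\sqrt2-2)\mu$, while $m_0=3\mu/4$.
- **Exponential.** With $x=1/(1+\lambda)$, we have $m=\mu(1+x)e^{-x}$ and $u=\frac1{x(1+x)}$. Hence $\gamma_0$ is attained at $x=(\sqrt5-1)/2$, while $m_0=2\mu/e$.

The table gives growth rates divided by the first-best rate $\mu$, assuming $m_0>1$. The TBDS rows are the upper bounds of Proposition 4.4.

| | baseline | $\tau\to0$ | $\tau=0.05$ | $\tau=0.25$ | $\tau=0.5$ |
|---|---|---|---|---|---|
| Uniform, TBDS | 0.750 | 0.750 | 0.763 | 0.816 | 0.889 |
| Uniform, optimal | 0.750 | 0.828 | 0.837 | 0.873 | 0.921 |
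| Exponential, TBDS | 0.736 | 0.736 | 0.754 | 0.827 | 0.910 |
| Exponential, optimal | 0.736 | 0.872 | 0.880 | 0.910 | 0.947 |

On long enough chains, U-shaped stakes with any fixed positive levy beat TBDS with a 29% levy in the uniform case, and with a 38% levy in the exponential case.

Model 1 of [1] illustrates a positive critical cap. There $Z$ is uniform on $\{e^{k/2}:|k|\le2\}$, with $m_0\approx0.873$ and $\mu\approx1.268$, so $0<\tau_c<1$. At $\lambda=0.3$ the optimal cutoff is $1$, giving $m\approx1.073$ and $u\approx0.859$. Hence $\gamma_0>1.07$. As the cap crosses $\tau_c$, optimal welfare passes directly from bounded to at least $1.07^n$ for large $n$.

## 7 Conclusion and Future Work

For i.i.d. multiplicative valuations in a growing market, the best welfare under a royalty cap is governed by the capitalization of royalties into prices. Under the conditions of Corollary 4.3, an arbitrarily small levy changes the growth rate by a fixed amount. Under those of Theorem 5.4, a prior-free rule captures the whole gain up to a constant factor.

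We do not give a closed form for a positive $\tau_c$, or determine what happens exactly at $\tau_c$. Our constants depend on $\tau$ and $Z$, and may be poor on short chains. Other open directions include negative valuations, irregular trees, and a constant-factor mechanism that does not know $n$.

## Appendix A: Further Related Work

The game, the linearity of its equilibrium, and the split of a seller's gain into immediate and reallocated profit come from [1]. The separation of pricing across children comes from [2].

The closest design results concern sequential investment [4, 5]. Gudmundsson et al. [4] derive an aggregate budget constraint on implementable profiles and find a prior-free optimal rule. Our Lemma 3.4 plays a similar role. Their agents choose investments and post no prices, so the capitalization constraint behind Theorem 4.1 does not arise.

Losses from successive monopolies go back to Spengler [6], and revenue sharing is a standard remedy [7]. That resale royalties feed into earlier prices is familiar from art and NFT markets [8, 9], where the royalty goes to the creator. Long intermediation chains can also improve efficiency by dividing an information asymmetry into small steps [10, 11], which is a different effect from ours. Threshold phenomena for rewards passed along paths appear in query incentive networks [12]. The function $g$ in Appendix B.7 is the generalized failure rate of [13].

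## Appendix B: Omitted Proofs

### B.1 Proof of Fact 3.1

The objective is upper semicontinuous, positive somewhere, and at most $(1+\lambda)M(\theta)$, which tends to $0$ as $\theta\to\infty$. So a smallest maximizer exists and $m>0$.

For small $\theta>0$, the objective exceeds its value at $0$ by at least $\theta\,(G(\theta)-\lambda\Pr[Z<\theta])>0$. Hence $\theta(\lambda)>0$ and $r>0$. Also $r\le1$, because $\theta G\le M$.

For $\lambda<\lambda'$, adding the two optimality inequalities gives $m(\lambda)\le m(\lambda')$. Optimality at $\lambda$ then shows that $rm$ is nonincreasing, and so $r$ is too. Comparing with $\theta=0$ gives $\phi(0)+\lambda m(\lambda)\ge\lambda\mu$, so $m\to\mu$. Clearly $u=\phi/m\ge\phi(0)/\mu$.

Finally let $\lambda_k\downarrow0$. The cutoffs $\theta(\lambda_k)$ are bounded, since $m(\lambda_k)\ge m_0>0$. Their revenues are at least $\phi(0)-\lambda_k\mu$. By upper semicontinuity, every limit point $\theta'$ maximizes $\theta G(\theta)$, so $\theta'\ge\theta(0)$ and $M(\theta')\le m_0$. Upper semicontinuity of $M$ now gives $\limsup m(\lambda_k)\le m_0$. ∎

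### B.2 Proof of Lemma 3.2

We use backward induction from $\sigma_n=1$. Suppose that player $i$ has threshold $\sigma_iv_i$ and that later trades have the stated form.

Given $v_i$ and $y_i=1$, the expected payment in trade $j>i$ is $v_i\,m_{i+1}\cdots m_j\,r_j\sigma_j$. So player $i-1$ expects royalties $\rho_iv_i$ from those trades, where
$$\rho_i=\sum_{j>i}t_{j,i-1}\,m_{i+1}\cdots m_j\,r_j\sigma_j .$$
If she posts the price $\sigma_i\theta v_{i-1}$, it is accepted exactly when $Z_i\ge\theta$. Her gain is then
$$v_{i-1}\big(1+t_{i,i-1}\sigma_i\,\theta G(\theta)+\rho_iM(\theta)\big).$$
She therefore chooses $\theta(\lambda_i)$ with $\lambda_i=\rho_i/(t_{i,i-1}\sigma_i)$, and her threshold coefficient is $\sigma_{i-1}=1+t_{i,i-1}\sigma_i\phi(\lambda_i)$.

Since $\rho_iA_i=R_{i-1}$ and $\phi=mu$, these equations are (1). They determine each weight from the later ones, which proves uniqueness.

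The quantity $S_i$ is player $i$'s expected realized valuation plus her expected receipts, and she pays $P_i$. This gives the formulas for $U_i$. Total receipts are at most total payments, with equality under budget balance. ∎

### B.3 Proof of Lemma 3.4

**Necessity.** Let $S_i^t$ be the values in (1) under a capped mechanism $t$. Backward induction gives $S^t_i\ge S_i$.

Players $i,\dots,n$ receive $\sum_{k\ge i}(S^t_k-A_k)$ in total, all from trades after $i$. Player $i-1$ receives $t_{i,i-1}\lambda_iS^t_i$ from the same trades. Their payments total $\sum_{j>i}r_jS^t_j$, so
$$(1+t_{i,i-1}\lambda_i)S^t_i+\sum_{j>i}(1-r_j)S^t_j\le\sum_{j\ge i}A_j .$$
Replacing $t_{i,i-1}$ by $\beta$ and $S^t$ by $S$ can only lower the left side. By (2), the result is $\beta\lambda_iS_i\le X_i$.

**Sufficiency.** Set $t_{j,j-1}=\beta$, so that trade $j$ leaves a levy $\tau r_jS_j$. Process $i=n,\dots,1$ in turn. At stage $i$, the unspent levies of the trades $j>i$ total $X_i$. Assign $\beta\lambda_iS_i$ of them to player $i-1$. If an amount $z$ comes from trade $j$, set $t_{j,i-1}=z/(r_jS_j)$. The resulting mechanism is capped, and $\boldsymbol\lambda$ solves (1).

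**Welfare.** The upper bound follows from $\mathrm{SW}\le W$. For the lower bound, give all unassigned shares to player $0$. This balances the budget and changes no weight except $\lambda_1$. Since $m_0\le m\le\mu$, the new $W$ is at least $m_0/\mu$ times the old one. ∎

### B.4 Proof of Theorem 4.1

All utilities are nonnegative, so $U_0=S_0\le W$. By (1), $\prod_{i\le k}\beta u_i\le S_0/S_k\le S_0/A_k$. Multiplying (3) over $i\le k$ gives $A_k\le\gamma^k(S_0/A_k)^c$, that is,
$$A_k\le\gamma^{k/(1+c)}S_0^{c/(1+c)} .$$
Sum over $0\le k\le n$, raise to the power $1+c$, and divide by $W^c$. ∎

### B.5 Proofs of Theorem 4.2 and Corollary 4.3

By Lemma 3.4 we may work with $V_n$, and the affordable sets grow with $\tau$. Every affordable sequence has $\lambda_n=0$ and $X_i\ge0$ for all $i\ge0$.

Prepending $\ell$ weights to a sequence multiplies all of its $A$, $S$ and $X$ values by the new $A_\ell$. Its own constraints are therefore preserved.

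Say that $\tau$ *ignites* if $X_0/S_0$ is unbounded over $\tau$-affordable sequences of all lengths.

**Step 1: if $\tau$ ignites and $\gamma(\tau)>1$, then $\liminf V_n^{1/n}\ge\gamma(\tau)$.**

Fix $1<\gamma'<\gamma(\tau)$. By continuity of $\Gamma$, some $\Lambda$ has $\mathbb E\log(\beta u(\Lambda))<0$ and $\mathbb E\log m(\Lambda)>\log\gamma'$. We may take its probabilities to be rational. This gives a block $B$ of $k$ weights with $\prod_B\beta u<1$ and $\prod_Bm>(\gamma')^k$.

There are $C\ge1$ and $\omega<1$ such that, over any $h$ consecutive terms of the periodic sequence $BBB\cdots$, both $\prod\beta u$ and $\prod m^{-1}$ are at most $C\omega^h$.

Prepend $\ell$ terms of this periodic sequence to an affordable seed sequence. Unrolling the recursion and using $A_\ell\le S_\ell$, we get
$$S_i\le C^2(\ell-i+1)\,\omega^{\ell-i}S_\ell\qquad(i\le\ell).$$
Hence $\sum_{i\le\ell}\beta\lambda_iS_i\le L S_\ell$, with $L$ depending only on $B$ and $\tau$. Choose the seed so that its ratio $X_0/S_0$ is at least $L$. Then $X_\ell\ge LS_\ell$, and for $i\le\ell$,
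$$X_i-\beta\lambda_iS_i\ge X_\ell-\sum_{j=i}^{\ell}\beta\lambda_jS_j\ge0 .$$
The whole sequence is thus affordable for every $\ell$. It has $W\ge A_\ell=\Omega((\gamma')^\ell)$, and the seed has fixed length.

**Step 2: if $m_0\ge1$, every $\tau$ ignites.**

A sequence of $k$ zeros is affordable, with
$$S_0=\sum_{j=0}^k(\beta r_0)^jm_0^j,\qquad X_0\ge\tau r_0\sum_{j=1}^km_0^j. \tag{4}$$
Since $(\beta r_0)^j\to0$ and $\sum_jm_0^j$ diverges, $S_0/X_0\to0$.

**Step 3: if $m_0<1$ and $V_n(\tau')$ is unbounded, every $\tau>\tau'$ ignites.**

Take a $\tau'$-affordable sequence with large $W$. It is also $\tau$-affordable. Use primes for its values under $\tau'$, and let $\delta=\tau-\tau'$. We have $S'\ge S$, and for $j<n$,
$$S'_j-S_j\ge\delta u_{j+1}S_{j+1}\ge\delta\phi(0)A_j .$$
By (2) and $X'_0\ge0$,
$$X_0\ge(S'_0-S_0)+\sum_{j\ge1}(1-r_j)(S'_j-S_j).$$
The first term is at least $\delta u_1S_1=(\delta/\beta)(S_0-1)$. Hence $S_0\le1+(\beta/\delta)X_0$.

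For the sum, fix $\bar m\in(m_0,1)$ and let $J=\{j\in[n]:m_j>\bar m\}$. Then $n\notin J$. On $J$ we have $r_j\le m_0/\bar m$, because $r_jm_j\le r_0m_0$. Off $J$ we have $A_j\le\bar mA_{j-1}$, so $\sum_JA_j\ge(1-\bar m)W-1$. Therefore
$$X_0\ge\delta\phi(0)\,(1-m_0/\bar m)\,\big((1-\bar m)W-1\big),$$
which tends to infinity with $W$.

Now prepend $k$ zeros, which preserves affordability. The new initial reserve is at least $m_0^kX_0$, and the new $S_0$ is at most $k+(\beta m_0)^kS_0$. The ratio of the latter to the former is at most
$$\frac{k}{m_0^kX_0}+\beta^k\frac{S_0}{X_0}.$$
Letting first $W\to\infty$ and then $k\to\infty$ makes this arbitrarily small.

**Step 4: $V_n(\tau)$ is unbounded for $\tau$ near $1$.**

Choose $\bar\lambda$ with $m(\bar\lambda)>1$, and consider $(\bar\lambda,\dots,\bar\lambda,0)$. Constraint $n$ holds. If constraint $i+1$ holds, then $X_i\ge\tau r(\bar\lambda)S_{i+1}$. Also $S_i\le(1/m_0+\bar\lambda+1)S_{i+1}$. So the sequence is affordable as soon as
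$$\beta\bar\lambda\,(1/m_0+\bar\lambda+1)\le\tau r(\bar\lambda),$$
and it has $W\ge n$.

**Step 5: if $m_0<1$, then $V_n(\tau)$ is bounded for $\tau$ near $0$.**

By right-continuity, choose $\bar\lambda>0$ with $\bar m:=m(\bar\lambda)<1$. Consider an affordable sequence with $\lambda_j\le\bar\lambda$ for all $j>i$.

By (2) and $X_j\ge0$, we have $S_j\le\sum_{k\ge j}A_k\le A_j/(1-\bar m)$ for $j>i$. Hence $X_i\le\tau A_i/(1-\bar m)^2$, and
$$\lambda_i\le\frac{X_i}{\beta S_i}\le\frac{\tau}{\beta(1-\bar m)^2}.$$
For small $\tau$ this is at most $\bar\lambda$. By induction all weights are at most $\bar\lambda$, so $W\le1/(1-\bar m)$.

**Conclusion.** Let $\tau_c=\inf\{\tau:\sup_nV_n(\tau)=\infty\}$. Step 4 gives $\tau_c<1$, and part 1 holds by definition. Part 3 follows from Step 5 and from the fact that the zero sequence has $W\ge n+1$ when $m_0\ge1$.

For part 2, choose $\tau'\in(\tau_c,\tau)$. Then $V_n(\tau')$ is unbounded, so Theorem 4.1 forces $\gamma(\tau')\ge1$. A concave nondecreasing function is strictly increasing until it reaches its supremum. The supremum of $\Gamma$ is $\log\mu>0$, so $\gamma(\tau)>1$. By Step 2 or Step 3, $\tau$ ignites. Step 1 and Theorem 4.1 now give the limit. ∎

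For Corollary 4.3, we have $\tau_c=0$ and $\gamma(\tau)\ge\gamma_0$. Choose $\lambda$ with $m(\lambda)>m_0$. Let $\Lambda$ equal $\lambda$ with a small positive probability, and $0$ otherwise. Since $\log u(0)=\log r_0<0$, it is feasible for $\Gamma(0)$. Hence $\gamma_0>m_0$. ∎

### B.6 Proof of Proposition 4.4

It suffices to show $\lambda_i\le\bar\lambda$ for $i\ge2$.

In case (a), $t_{j,i-1}=\alpha t_{ji}$ for $j>i$. So $R_{i-1}=\alpha(S_i-A_i)$, and $\lambda_i\le\alpha/(1-\alpha)\le\tau/\beta$.

In case (b), $R_{i-1}\le\tau\sum_{i<j<i+K}S_j$. By (1), each term satisfies $S_j\le(\beta\underline u)^{-K}S_i$. Dividing by $t_{i,i-1}S_i\ge\beta S_i$ gives the bound.

The last claim follows from right-continuity of $m$ at $0$. ∎

### B.7 Proof of Lemma 5.2

Let $g=\theta f/G$ and $a=1+\theta f'/f$. A dot denotes $\theta\,\mathrm d/\mathrm d\theta$. Then $\dot g=g(a+g)$. Assumption 5.1 gives $a+g\ge1$ and $\dot a\le0$, and $g$ increases from $0$ to $\infty$ on $(0,b)$.

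The derivative of the seller's objective is $G\cdot(1-(1+\lambda)g)$. Hence $\theta(\lambda)$ is the unique solution of $g=1/(1+\lambda)$. It is $C^2$ and strictly decreasing. So $m$ and $u$ are $C^2$, $m$ is strictly increasing, and $r_0<1$ because $Z$ has a density.

We now use $\theta\in(0,\theta(0)]$ as the parameter, so that $g\le1$. Define
$$q=gr=\frac{\theta^2f}{M},\qquad D=gu=1-g+q,\qquad H=\frac{a+g}{qD}.$$
Then $(\log m)^{\cdot}=-q$, $\dot q=q(1+a+q)$ and $\dot\lambda=-(a+g)/g$. Since $q<1$ and $D\le1$, we have $H>1$.

The envelope theorem gives $\phi'=m$. Differentiating $u=\phi/m$ yields $(\log u)^\cdot=\dot\lambda/u+q=-q(H-1)$. Therefore
$$\frac{\mathrm d\log m}{\mathrm d\log u}=\frac1{H-1}>0,\qquad u'(\lambda)=1-\frac1H\in(0,1).$$

For concavity it remains to show that $H$ is nonincreasing in $\theta$. Substituting $q=D+g-1$ into $\dot D=\dot q-\dot g$ gives
$$\dot D=D^2+2Dg-D-g+a(D-1).$$
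Hence
$$(\log H)^\cdot=\frac{\dot a}{a+g}-(D+a)-\frac{\dot D}{D}=\frac{\dot a}{a+g}-\frac{(2D-1)(D+a+g)}{D}.$$
The monotone hazard rate gives $\mathbb E[Z-\theta\mid Z\ge\theta]\le\theta/g$, so $r\ge g/(1+g)$. Thus
$$1-D=g(1-r)\le\frac g{1+g}\le\frac12 .$$
Both terms in $(\log H)^\cdot$ are therefore nonpositive, which proves concavity.

By Jensen's inequality and monotonicity, $\Gamma(\log u(\lambda))=\log m(\lambda)$. Since $u$ increases from $r_0<1$ to $\infty$, the formulas for $\gamma(\tau)$ and $\gamma_0$ follow. Finally, $c=1/(H-1)>0$, evaluated at $\lambda_\tau$. ∎

### B.8 Proof of Theorem 5.4

We first analyze U-shaped stakes. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on any index. Directly from the definition, for $1\le i\le k\le n-2$,
$$w_i\ge\frac1{2(n-i)^2},\qquad\frac{w_k}{w_i}\le(1+k-i)^2,$$
and for $2\le i\le n-2$,
$$\Big|\log\frac{w_{i-1}}{w_i}\Big|\le\frac2i+\frac2{n-i}.$$

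**Step 1: size of the royalties.** Since $m_i\ge m_0>1$,
$$A_i\le m_0^{-(n-i)}A_n, \tag{5}$$
so $W\asymp A_n$. Lemma 3.2 gives $(1-r_0)\sum_jS_j\le W$, and $P_n=r_0A_n$. Hence the tails $T_j=\sum_{k\ge j}P_k$ all satisfy $T_j\asymp A_n$. For $1\le i\le n-2$, it follows that
$$R_i=\tau w_iT_{i+2}\asymp w_iA_n,\qquad \epsilon_i:=\frac{A_i}{R_i}\lesssim(n-i)^2m_0^{-(n-i)}.$$
In particular, $\sum_i\epsilon_i=O(1)$.

**Step 2: the weights stay in a compact interval.** Let $2\le i\le n-1$, so that $\lambda_i=R_{i-1}/(\beta S_i)$.

If $i\le n-2$, then $S_i\ge R_i\gtrsim R_{i-1}$. Also $S_{n-1}\ge\beta P_n\gtrsim R_{n-2}$. So $\lambda_i\lesssim1$.

For the other direction, put $R_{n-1}=R_n=0$. Unrolling $S_k=A_k+R_k+\beta r_{k+1}S_{k+1}$ gives
$$S_i\le\sum_{k\ge i}\beta^{k-i}(A_k+R_k).$$
Each $A_k+R_k$ is $O\big((2+k-i)^2w_{i-1}A_n\big)$. For $k\le n-2$, this follows from Step 1 and the bound on $w_k/w_{i-1}$. For $k\ge n-1$, it follows from $A_k\le A_n$ and the lower bound on $w_{i-1}$. Thus $S_i\lesssim R_{i-1}$.

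Consequently $\lambda_2,\dots,\lambda_{n-1}$ and $\lambda_\tau$ lie in a compact interval $I\subset(0,\infty)$ that does not depend on $n$.

**Step 3: the weights track $\lambda_\tau$.** Let $\Phi(\lambda)=\lambda/(\beta u(\lambda))$, so that $\Phi(\lambda_\tau)=\lambda_\tau$. By Lemma 5.2,
$$\frac{\mathrm d\log\Phi}{\mathrm d\log\lambda}=1-\frac{\lambda u'}{u}\in(0,1).$$
On $I$ this derivative is at most some $\kappa<1$.

For $2\le i\le n-2$, equation (1) gives $S_i=R_i(u_{i+1}/\lambda_{i+1}+\epsilon_i)$. Since $u_{i+1}/\lambda_{i+1}\ge1$,
$$|\log\lambda_i-\log\Phi(\lambda_{i+1})|\le\delta_i:=\Big|\log\frac{w_{i-1}}{w_i}\Big|+\log\frac{T_{i+1}}{T_{i+2}}+\epsilon_i .$$
The first terms have a bounded sum of squares. The second terms are nonnegative and sum to $\log(T_3/T_n)=O(1)$. The third terms have a bounded sum. So $\|\delta\|_2=O(1)$.

Let $\xi_i=|\log(\lambda_i/\lambda_\tau)|$ for $2\le i\le n-1$. Then $\xi_i\le\kappa\xi_{i+1}+\delta_i$ for $i\le n-2$, and therefore
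$$(1-\kappa)\|\xi\|_2\le\|\delta\|_2+\xi_{n-1}=O(1).$$

**Step 4: the first-order losses telescope.** The $C^2$ function $\log m(\lambda)-\log\gamma-c\log(\beta u(\lambda))$ vanishes at $\lambda_\tau$, and so does its derivative. At $\lambda_i$ it is therefore at least $-O(\xi_i^2)$. Summing,
$$\sum_{i=2}^{n-1}\log m_i\ge(n-2)\log\gamma+c\sum_{i=2}^{n-1}\log(\beta u_i)-O(1).$$
For these $i$, we have $\beta u_iS_i=S_{i-1}-A_{i-1}\ge R_{i-1}$. It follows that $\beta u_iS_i\ge S_{i-1}/(1+\epsilon_{i-1})$, and so
$$\sum_{i=2}^{n-1}\log(\beta u_i)\ge\log\frac{S_1}{S_{n-1}}-\sum_i\epsilon_i\ge-O(1).$$
The last inequality uses $S_1\ge R_1\gtrsim A_n$ and $S_{n-1}\lesssim A_n$. Since $m_1,m_n\ge m_0$, we conclude that $A_n\gtrsim\gamma^n$.

**The four claims.**

1. The mechanism is budget balanced, so $\mathrm{SW}\ge A_n\gtrsim\gamma^n$. Since $\gamma>m_0>1$, Theorem 4.1 gives the matching upper bound.
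2. For $1\le i\le n-2$, we have $U_i\ge(1-r_0)R_i\gtrsim A_n/n^2$. Players $0$ and $n-1$ each receive a constant share of $P_n$, and $S_n=A_n$. So players $0$, $n-1$ and $n$ have utility $\Omega(A_n)$. Baseline welfare is $O(m_0^n)$.
3. We have $\beta u(\tau/\beta)=\tau+\beta r(\tau/\beta)<1$, so $\tau/\beta<\lambda_\tau$. Apply Proposition 4.4 and Lemma 5.2.
4. Theorem 4.1 gives $W\lesssim\gamma^n(U_0/W)^c$, with $c>0$. If $W\ge\mathrm{SW}\gtrsim\gamma^n$, then $U_0/W\gtrsim1$. ∎

### B.9 Proof of Theorem 5.5

A seller's gain is a sum over her children, and each price affects only its own term. So the argument of B.2 applies to each edge. For a node $i$ with children $j$, let $t_j\ge\beta$ be her share of the sale to $j$. Then
$$A_j=m_jA_i,\qquad S_i=A_i+\sum_jt_ju_jS_j .$$
As before, $S_0\le\mathrm{SW}\le W$, where $0$ is the root and $W$ sums $A_j$ over all nodes.

**Upper bound.** Let $Q_j$ be the product of $\beta u$ along the path from the root to $j$. By induction on $k$, the sum of $Q_jS_j$ over the nodes at depth $k$ is at most $S_0$. By (3), each such node has $A_j\le\gamma^kQ_j^c$, and hence $A_j^{1+c}\le\gamma^k(Q_jS_j)^c$. There are $d^k$ such nodes, so Hölder's inequality gives
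$$\sum_{\mathrm{depth}(j)=k}A_j\le(d\gamma)^{k/(1+c)}S_0^{c/(1+c)}.$$
Summing over $k$ and using $S_0\le W$ yields $W=O((d\gamma)^n)$.

**Lower bound.** Under U-shaped stakes, all trades at depth $i$ have the same weight $\lambda_i$. Let $A_i,S_i,P_i,R_i$ now denote sums over depth $i$. These sums satisfy (1) and $P_i=r_iS_i$, with $A_i=d^im_1\cdots m_i$. In B.8, the hypothesis $m_0>1$ enters Steps 1–4 only through (5), which now holds with $dm_0$ in place of $m_0$. Those steps give $m_1\cdots m_n\gtrsim\gamma^n$, so $\mathrm{SW}\gtrsim(d\gamma)^n$.

Baseline welfare is $\sum_{k\le n}(dm_0)^k$. ∎

### B.10 Proof of Proposition 5.6

Since $0<f(0+)<\infty$, the ratio $(1-G)/g$ tends to $1$ as $\theta\to0$. It is continuous and positive on $(0,\theta(0)]$. A trade with weight $\lambda$ therefore fails with probability $\Theta(1/(1+\lambda))=\Theta(1/u(\lambda))$.

**Upper bound.** Let $k=\lceil4n\log\mu/\log n\rceil$. Since $S_k\ge A_k\ge1$,
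$$\prod_{i\le k}\beta u_i\le S_0\le(n+1)\mu^n\le n^{k/2}$$
for large $n$. The AM–GM inequality gives $\sum_{i\le k}1/u_i\ge\beta k/\sqrt n$. So trade $k$ occurs with probability $\exp(-\Omega(\sqrt n/\log n))$, and the expected number of trades is at most $k+o(1)$.

**Lower bound.** Let $k=\lfloor\varepsilon n/\log n\rfloor$. Take $k$ weights equal to $n$, followed by $n-k$ zeros. By (4) and $m_0>1$, we have $X_k/S_k\ge e^{\zeta n}$ for large $n$, where $\zeta>0$ does not depend on $\varepsilon$.

For $i\le k$ we have $S_{i-1}\le(n+2)S_i$. Hence
$$\sum_{i\le k}\beta\lambda_iS_i\le kn(n+2)^kS_k=e^{(\varepsilon+o(1))n}S_k .$$
For $\varepsilon<\zeta$ and large $n$, the sequence is affordable, and so it is implementable by Lemma 3.4. Its first $k$ trades all occur with probability $(1-O(1/n))^k\to1$. ∎
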